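# One Extra Neuron Can Accelerate Gradient Descent Exponentially: A case of a teacher neuron with high information exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wider networks are often trained in fewer iterations. For the basic problem of learning one teacher neuron with a two-layer network, however, theory has found only modest gains from width. We show that the gain can be exponential. If the teacher has information exponent $k\ge3$ in dimension $d$, gradient descent on the population square loss keeps a single student neuron on a plateau for about $d^{k/2-1}$ iterations. We prove that two neurons, with a suitable activation, a small isotropic initialization and a constant step size, find the teacher's direction in $O(\log d)$ iterations. For every odd $k$ we also give an activation, shared by teacher and student, for which two neurons reach test error $\delta$ in $O(\log(d/\delta))$ iterations. The cause is the interaction between the neurons. They first collapse onto a random line, and the teacher then selects the direction in which they leave it.

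## 1. Introduction

Enlarging a network tends to reduce the number of iterations needed to train it (Livni et al., 2014). Arora et al. (2018) studied this effect for the depth of linear networks. Wang and Abernethy (2021) studied it for width, with one quadratic teacher neuron. They traced the gain to the combined projection of the student neurons on the teacher, using approximate dynamics in which interactions are negligible, and they left other activations open. The quadratic case leaves little room for acceleration, since one neuron already needs only $O(\log d)$ iterations (Chen et al., 2019). We ask whether width can change the order of the training time when one neuron is slow.

Let $x\sim N(0,I_d)$ and $y=\phi(\langle w_*,x\rangle)$ with $\|w_*\|=1$. The *information exponent* $k$ of the link $\phi$ is the least $i\ge1$ with $\mathbb E\phi^{(i)}(g)\ne0$, where $g\sim N(0,1)$. We assume $k\ge3$. The student has $K$ neurons $W=[w^{(1)},\dots,w^{(K)}]\in\mathbb R^{d\times K}$ and fixed output weights $a_j$:
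$$f_W(x)=\sum_{j=1}^Ka_j\sigma(\langle w^{(j)},x\rangle),\qquad L(W)=\tfrac12\mathbb E(f_W(x)-y)^2. \tag{1}$$
It is trained by gradient descent (GD) from a small initialization:
$$W_{t+1}=W_t-\eta\nabla L(W_t),\qquad w_0^{(j)}\overset{\text{iid}}\sim N(0,\alpha^2I_d/d). \tag{2}$$
The step size, output weights, activation and link do not depend on $d$.

One neuron needs $d^{k/2-1}$ iterations, up to logarithms, for any bounded step sizes that decrease the loss (Theorem 3). In contrast, we prove the following when $\alpha=d^{-A}$ for a large constant $A$.

- **Every teacher.** For every smooth link, shifted to have mean one, and every fixed $K\ge2$, a network with a sinusoidal activation finds the direction $w_*$ in $O(\log d)$ iterations (Theorem 7).
- **Zero error.** For every odd $k$ there is an activation $\sigma=\phi$ for which GD converges to zero test error for every fixed $K\ge2$. Two neurons reach error $\delta$ in $O(\log(d/\delta))$ iterations (Theorem 8).
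- **Equal weights.** Two neurons with $a_1=a_2=1$ can also leave the plateau in $O(\log d)$ iterations (Theorem 9).

The mechanism is as follows. Near the origin the neurons grow in order to fit the mean of $y$. One combination of them grows fastest, so they line up along a random direction and the rest of the initialization is forgotten. The teacher's force is tiny, of order $d^{-(k-1)/2}$, but it turns different neurons at different rates. It therefore becomes the main deviation from collinearity, and this deviation points along $w_*$. The collinear state is unstable for reasons that have nothing to do with $w_*$, and the instability amplifies the deviation at a constant rate.

## 2. Related works

**Width and training time:** For quadratic teachers, Arnaboldi et al. (2023) find that width improves the escape time of SGD only by a constant factor. For a ReLU teacher, Xu and Du (2023) prove that it slows the final convergence. Width also improves the landscape of phase retrieval (Sarao Mannelli et al., 2020; McRae, 2025). Ding et al. (2025) obtain a polynomial gain in samples for tensor PCA from a matrix parametrization with normalized updates.

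**The information exponent:** Ben Arous et al. (2021) showed that $k$ governs online SGD for one neuron; see Barzilai and Shamir (2026) for recent lower bounds. The corresponding time $d^{k/2-1}$ for population dynamics recurs in models with many neurons (Bietti et al., 2023; Şimşek et al., 2025; Glasgow et al., 2025). Known ways to reduce the dependence on $k$ modify the algorithm, by smoothing (Damian et al., 2023), reusing samples (Lee et al., 2024) or alternating between layers (Tsiolis et al., 2025). Those works count samples, while we count iterations. We know of no earlier result in which a bounded number of extra neurons removes the polynomial plateau of unmodified GD.

**Small initialization:** Two ingredients of our mechanism are known. Small initialization produces low-rank, saddle-to-saddle dynamics (Li et al., 2021; Stöger and Soltanolkotabi, 2021). Collinear neurons can be unstable to splitting (Fukumizu and Amari, 2000), as also happens for a teacher with two ReLU neurons (Li et al., 2026). In those settings the curvature of the loss identifies the useful direction. Here the Hessian at the saddle carries no information about $w_*$.

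## 3. Preliminaries

**Notations and assumptions:** Links and activations are smooth with polynomially bounded derivatives, and $\sigma(0)=0$. We write $\bar y=\mathbb Ey$, $g$ and $z$ for independent standard Gaussians, and $\mathrm{He}_k$ for the Hermite polynomials. Norms of weight matrices are Frobenius norms. Positive constants $c,C$ do not depend on $d$, $\alpha$, $\eta$ or the parameter $\varepsilon$ below. Constants $\tilde c,\tilde C$ may also depend on $\eta$ and $\varepsilon$. "With high probability" means with probability tending to one as $d\to\infty$.

**Measures of progress:** We use the loss $L$, which is half the test error, and the alignment $m(w)=|\langle w,w_*\rangle|/\|w\|$.

**Gradient descent dynamics:** Up to an additive constant, $L=L_0-U$, where
$$L_0=\tfrac12\mathbb E(f_W-\bar y)^2,\qquad U=\mathbb E[(y-\bar y)f_W].$$
The part $L_0$ does not involve $w_*$. By Hölder's inequality, the derivatives of $L_0$ and $U$ have bounded operator norms on bounded sets, uniformly in $d$. With $g_j=\langle w^{(j)},x\rangle$, Stein's identity gives $-\nabla L_0=WB(W)$, where
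$$B_{ij}=\mathbf 1_{i=j}\,a_j\mathbb E[(\bar y-f_W)\sigma''(g_j)]-a_ia_j\mathbb E[\sigma'(g_i)\sigma'(g_j)]. \tag{3}$$
It also gives
$$\nabla_{w^{(j)}}U=a_j\mathbb E[\phi'(\langle w_*,x\rangle)\sigma'(g_j)]\,w_*+a_j\mathbb E[(y-\bar y)\sigma''(g_j)]\,w^{(j)}.$$
Differentiating either expectation in the covariance $p_j=\langle w^{(j)},w_*\rangle$, at fixed $\|w^{(j)}\|$, differentiates both factors. Taylor's formula therefore yields, on bounded sets,
$$\nabla_{w^{(j)}}U=a_j\chi(\|w^{(j)}\|)\,p_j^{k-1}w_*+O(|p_j|^k),\qquad \chi(s)=\frac{\mathbb E\phi^{(k)}(g)\,\mathbb E\sigma^{(k)}(sg)}{(k-1)!}. \tag{4}$$

For a unit vector $e$ and $s\in\mathbb R^K$, put $F(s)=L_0(es^\top)$ and $B(s)=B(es^\top)$. Neither depends on $e$. If $e\perp w_*$, then (4) gives $\nabla^2U(es^\top)=0$, so for $h\in\mathbb R^K$,
$$\nabla^2L(es^\top)[eh^\top]=e\,(\nabla^2F(s)h)^\top,\qquad \nabla^2L(es^\top)[w_*h^\top]=-w_*(B(s)h)^\top. \tag{5}$$

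**Conditions on the network:** Except in Sections 4.2 and 4.4, we take $K\ge2$,
$$a_1=2,\qquad a_2=1,\qquad a_3,\dots,a_K\in(0,1),\qquad \sigma=\sigma_0+\varepsilon\sigma_1,$$
where $\sigma_0$ is even, $\sigma_1$ is odd and $\varepsilon>0$ is a small constant. For scalars $s,p$ define
$$\mu(s)=\mathbb E\sigma_0(sg),\qquad r_s=\bar y-2\sigma_0(sg),\qquad F_0(s)=\tfrac12\mathbb Er_s^2,$$
$$\ell(s,p)=\tfrac12\mathbb E\big(2\sigma_0(sg)+\sigma_0(pz)-\sigma_0(z)\big)^2.$$
We use three conditions, none of which involves $d$.

- **(C1)** $\bar y>0$, $\sigma_0''(0)>0$, and $F_0$ has a smallest positive critical point $s_*$. Moreover $F_0''(s_*)>0$, $\mathbb E[r_{s_*}g^2]<0$, and $\mathbb Er_s>0$ on $[0,s_*]$.
- **(C2)** $\mathbb E\sigma_1'(sg)$ and $\mathbb E\sigma^{(k)}(sg)$ do not vanish on $[0,s_*]$.
- **(C3)** $\phi=\sigma$, $k$ is odd, $\sigma_1=\mathrm{He}_k$, and $\sigma_0$ has information exponent above $k$. Moreover $s_*<1$, $\mu'>0$ on $(0,1)$, and $(0,1)$ is the only critical point of $\ell$ in $[0,s_*]\times(0,1]$.

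Under (C3) the link depends on $\varepsilon$, but $\bar y=\mu(1)$ does not.

**Lemma 1** (examples).

(i) *For $\sigma_0(z)=1-\cos z$ and $\sigma_1(z)=\sin z$, (C1) and (C2) hold for every link with $\bar y=1$.*

(ii) *For $k=3$, (C1)–(C3) hold with $\sigma_0(z)=6z^2-z^4$.*

(iii) *For every odd $k\ge3$, (C1)–(C3) hold for some $\sigma_0$.*

The proof is in Section 6. The requirement $\bar y=1$ amounts to a fixed output bias and does not affect $k$.

## 4. Analysis

We first describe a region from which GD converges to zero error. We then show that one neuron is slow to find the teacher, and that more neurons are fast.

### 4.1 From where does gradient descent converge?

Let $V(W)=\|w^{(2)}-w_*\|^2+\frac12\sum_{j\ne2}\|w^{(j)}\|^2$.

**Lemma 2** (local convergence). *Assume (C1) and (C3). There is $V_0>0$ such that, for all small $\varepsilon$ and $\eta$, if $V(W_T)\le V_0$ then $L(W_{T+t})\le C/(\eta t)^2$ for all $t\ge1$. If $K=2$, then also $L(W_{T+t})\le C(1-c\eta\varepsilon^2)^t$.*

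The proof is in Section 7. The size of the region depends on neither $d$ nor $\varepsilon$.

### 4.2 How long does one neuron take?

The following version of the familiar plateau estimate allows the step sizes to be tuned.

**Theorem 3.** *Let $K=1$ and $a_1\bar y\sigma''(0)>a_1^2\sigma'(0)^2$. Suppose that $\sigma'$ is bounded or that $\mathbb E\sigma(sg)^2\to\infty$ as $s\to\infty$. For every $\bar\eta$ there is $c>0$ such that, for $\alpha\le c$, the following holds with probability $1-d^{-\omega(1)}$. Every run with step sizes $\eta_t\in(0,\bar\eta]$ along which the loss does not increase satisfies*
$$m(w_t)\le\frac{2\log d}{\sqrt d}\quad\text{and}\quad L(w_t)\ge\frac{\operatorname{Var}y}{4}\qquad\text{for all }t\le c\Big(\frac{\sqrt d}{\log d}\Big)^{k-2}.$$

The proof is in Section 8. The hypotheses hold for all examples in Lemma 1, for any fixed $a_1>0$ and small $\varepsilon$.

### 4.3 How do extra neurons shorten the plateau?

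Suppose that $B(0)$ has a simple largest eigenvalue $\lambda>0$, with unit eigenvector $n$. This follows from (C1) for small $\varepsilon$, since
$$B(0)=\bar y\sigma''(0)\operatorname{diag}(a)-\sigma'(0)^2aa^\top.$$
We choose $n[1]>0$ and write
$$W_0n=\beta e_\theta,\qquad e_\theta=\cos\theta\,e+\sin\theta\,w_*,$$
where $\beta>0$, $|\theta|\le\pi/2$ and $e\perp w_*$ is a unit vector. With high probability,
$$\alpha/2\le\beta\le\|W_0\|\le C\alpha,\qquad d^{-1}\le|\theta|\le d^{-1/3}.$$
We work on this event, and everything that follows is deterministic.

Let $b(s)[j]=a_j\chi(s[j])\,s[j]^{k-1}$. Starting from $s_0=\beta n$ and $h_0=0$, define
$$s_{t+1}=(I+\eta B(s_t))s_t,\qquad h_{t+1}=(I+\eta B(s_t))h_t+\eta\, b(s_t). \tag{6}$$
Then $e_\theta s_t^\top$ is a GD orbit of $L_0$, and $h_t$ is its linear response to the teacher.

Let $\bar W_t$ be the GD orbit of $L$ started at $e_\theta s_0^\top$. Its columns stay in $\operatorname{span}(e,w_*)$. The difference $D_t=\bar W_t-e_\theta s_t^\top$ obeys
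$$D_{t+1}=D_t-\eta\bar H_tD_t+\eta\nabla U(e_\theta s_t^\top), \tag{7}$$
where $\bar H_t$ is the average of $\nabla^2L$ over the segment between the two orbits.

**Lemma 4** (leaving the origin). *Consider any network for which $B(0)$ is as above, and let $\eta$ be small. There is $t_1\le\tilde C\log(1/\alpha)$ with $\|s_{t_1}\|\ge c$ and $\|h_{t_1}\|\le C$ such that:*

(a) *For each fixed $N$, $D_{t_1+N}=\theta^{k-1}w_*h_{t_1+N}^\top+O(|\theta|^k)$, uniformly in $\alpha$ and $d$.*

(b) *For each fixed $M$ there is $A$ such that, if $\alpha\le d^{-A}$, then $\|W_t-\bar W_t\|=o(1)$ for $t_1\le t\le t_1+M\log d$, as long as $\bar W_t$ stays in a fixed ball.*

**Lemma 5** (the teacher seeds the second neuron). *Assume (C1) and (C2), and let $\varsigma=\operatorname{sign}\chi(0)$. There is $C_0\ge1$ such that the following holds for all small $\varepsilon,\eta$. For every $M$ there is $N$, independent of $\alpha$ and $d$, such that $t_2=t_1+N$ satisfies*
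$$\varsigma h_{t_2}[2]\ge\max\{M,\ 2\|h_{t_2}\|/C_0\},\qquad \|s_t-(s_*,0,\dots,0)\|\le C\varepsilon\quad\text{for all }t\ge t_2.$$

These two lemmas are proved in Section 9. The next is a standard cone estimate.

**Lemma 6** (amplification). *Let $H$ be symmetric with largest eigenvalue $\gamma>0$ and unit eigenvector $Y$. Let its other eigenvalues be at most $\gamma'\in[0,\gamma)$, and let $\eta\|H\|_{\rm op}\le1$. Put $\delta_0=(\gamma-\gamma')/(8C_0)$, where $C_0\ge1$. Suppose that $D=uY+D^\perp$, with $D^\perp\perp Y$, lies in the cone $\|D^\perp\|\le C_0u$, and that*
$$D^+=(I+\eta H)D+\eta E,\qquad\|E\|\le\delta_0\|D\|.$$
*Then $D^+$ lies in the same cone, and $u^+\ge(1+\eta(\gamma-2C_0\delta_0))u$.*

*Proof.* We have $\|D\|\le2C_0u$, which gives the bound on $u^+$. It also gives $\|(D^+)^\perp\|\le C_0(1+\eta(\gamma'+2\delta_0))u\le C_0u^+$. ∎

We can now state the main results.

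**Theorem 7** (finding the direction). *Assume (C1) and (C2). For all sufficiently small constants $\varepsilon,\eta>0$ there is $A$ such that, for $\alpha\le d^{-A}$, with high probability some $T\le\tilde C\log(1/\alpha)$ satisfies*
$$\|w_T^{(2)}\|\ge c,\qquad m(w_T^{(2)})\ge1-C\varepsilon^2.$$

**Theorem 8** (reaching zero error). *Assume (C1)–(C3). For all sufficiently small constants $\varepsilon,\eta>0$ there is $A$ such that, for $\alpha\le d^{-A}$, with high probability some $T\le\tilde C\log(1/\alpha)$ satisfies*
$$L(W_{T+t})\le\tilde C/t^2\qquad\text{for all }t\ge1.$$
*If $K=2$, then $L(W_{T+t})\le Ce^{-\tilde ct}$.*

With $\alpha=d^{-A}$, both times are $O(\log d)$. The information exponent now affects only the constants, whereas in Theorem 3 it is in the exponent of $d$. Under (C3) the teacher is exactly one student neuron, so the other neurons are redundant for representation.

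*Proof of Theorem 7.* We work in the $2K$-dimensional space of matrices with columns in $\operatorname{span}(e,w_*)$.

*Step 1: an invariant plane.* Let $Z(s,p)=[se,pw_*,0,\dots,0]$, and let $\mathcal P$ be the plane of such matrices. Let $L^\circ$ be the loss with the student's activation replaced by $\sigma_0$. The derivatives of $L$ and $L^\circ$ differ by $O(\varepsilon)$ on bounded sets.

The loss $L^\circ$ is invariant under the reflection $e\mapsto-e$ and under a sign change of any neuron. The plane $\mathcal P$ is the common fixed set of the sign changes for $j\ge3$ and of the reflection composed with the sign change for $j=1$. Hence, at points of $\mathcal P$, the gradient $\nabla L^\circ$ lies in $\mathcal P$, and $\nabla^2L^\circ$ preserves both $\mathcal P$ and $\mathcal P^\perp$.

Let $H=-\nabla^2L^\circ(Z(s_*,0))$ and $\gamma=\sigma_0''(0)\mathbb Er_{s_*}>0$. By (3) and (5), $H$ is diagonal:

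- Along $e$ its entries are $-F_0''(s_*)$ and, for $j\ge2$, $a_j\sigma_0''(0)\mathbb E[r_{s_*}g^2]$. All are negative.
- Along $w_*$ its entries are $0$ and, for $j\ge2$, $a_j\gamma$.

So $\gamma$ is the simple largest eigenvalue. We take the eigenvector $Y=Z(0,\varsigma')$, where $\varsigma'=\varsigma\operatorname{sign}(\theta^{k-1})$. Choose $C_0$ from Lemma 5 and $\gamma',\delta_0$ from Lemma 6.

*Step 2: growth.* Put $u_t=\langle D_t,Y\rangle$, and apply Lemma 5 with $M=2/\varepsilon$. By Lemma 4(a), for large $d$ the matrix $D_{t_2}$ lies in the cone of Lemma 6, and $u_{t_2}\ge|\theta|^{k-1}/\varepsilon$. For $t\ge t_2$ and $\|D_t\|\le1$,
$$\|\bar H_t+H\|_{\rm op}\le C(\varepsilon+\|D_t\|),\qquad\|\nabla U(e_\theta s_t^\top)\|\le C|\theta|^{k-1}.$$
While $u_t\ge u_{t_2}$, equation (7) therefore has the form in Lemma 6, with $\|E\|\le C(\varepsilon+\|D_t\|)\|D_t\|$.

Fix a small constant $\varrho>0$, independent of $\varepsilon$ and $\eta$, and then take $\varepsilon$ small. Lemma 6 applies inductively until the first time $t_3$ at which $u_{t_3}\ge\varrho$. For small $\eta$ we get
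$$u_{t_3}\le2\varrho,\qquad\|D_{t_3}\|\le4C_0\varrho,\qquad t_3-t_2\le\tilde C\log d,$$
where the last bound uses $|\theta|\ge1/d$. Also $t_3-t_2\to\infty$, because $u_{t_2}=o(1)$ and $u_{t+1}\le2u_t$.

*Step 3: the orbit stays near $\mathcal P$.* Let $\xi_t=\operatorname{dist}(D_t,\mathcal P)$. The segment defining $\bar H_t$ lies within $\xi_t+C\varepsilon$ of $\mathcal P$. Replacing $\bar H_t$ by the average of $\nabla^2L^\circ$ over the projected segment thus costs $C(\varepsilon+\xi_t)$ in operator norm. That average preserves $\mathcal P$ and $\mathcal P^\perp$, and it is within $\delta_0$ of $-H$. For small $\varrho$ and $t_2\le t<t_3$ it follows that
$$\begin{aligned}\xi_{t+1}&\le(1+\eta(\gamma'+\delta_0))\xi_t+C\eta(\varepsilon+\xi_t)\|D_t\|+C\eta|\theta|^{k-1}\\&\le(1+\eta(\gamma'+2\delta_0))\xi_t+C\eta\varepsilon u_t.\end{aligned}$$
The growth rate of $u_t$ exceeds $\gamma'+2\delta_0$ by at least $(\gamma-\gamma')/2$. Hence
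$$\xi_{t+1}/u_{t+1}\le(1-c\eta)\,\xi_t/u_t+C\eta\varepsilon,$$
which gives $\xi_{t_3}\le C\varepsilon$. We conclude that
$$\|\bar W_{t_3}-Z(s,\varsigma'p)\|\le C\varepsilon\quad\text{for some }|s-s_*|\le4C_0\varrho,\ \ \varrho\le p\le2\varrho. \tag{8}$$
The constant in $t_3-t_1\le\tilde C\log d$ does not depend on $\alpha$. Lemma 4(b) therefore transfers (8) to $W_{t_3}$, and we take $T=t_3$. ∎

*Proof of Theorem 8.* Under (C3), $\chi$ equals the positive constant $(\varepsilon k!)^2/(k-1)!$, and $k-1$ is even. So $\varsigma'=1$ in (8). Let $L^{\circ\circ}$ be the loss with both activation and link equal to $\sigma_0$. As in Step 1, its gradient flow preserves $\mathcal P$, and there it is the gradient flow of $\ell$.

The lines $s=0$ and $p=0$ are invariant by parity. So is the line $p=1$, since $\partial_p\ell(s,1)=2\mu(s)\mu'(1)$ and $\mu'(1)=\mathbb E\sigma_0''(g)=0$. Further,
$$\partial_s\ell(s,p)=F_0'(s)+2\mu(p)\mu'(s)>0$$
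for $p\in[0,1]$ and $s\in(s_*,\bar s]$, where $\bar s$ is slightly larger than $s_*$. Thus the rectangle $[0,\bar s]\times[0,1]$ is forward invariant. For small $\varrho$ it contains all the points $(s,p)$ in (8).

By (C3), the critical points in this rectangle are $(0,0)$, $(s_*,0)$ and $(0,1)$. At the first two, $\partial_p^2\ell=-\sigma_0''(0)\mathbb Er_s<0$. So a positive $p$ increases near them, and no trajectory with $p>0$ converges to them. Every trajectory starting from a point in (8) therefore converges to $(0,1)$, where $V=0$. By compactness, all of them enter $\{V<V_0/2\}$ within a time $C$.

The gradients of $L$ and $L^{\circ\circ}$ differ by $O(\varepsilon)$. By Grönwall's inequality, $\bar W_t$ follows such a trajectory within $C(\varepsilon+\eta)$ for $C/\eta$ steps after $t_3$. For small $\varepsilon$ and $\eta$, Lemma 4(b) gives $V(W_T)\le V_0$ at some $T\le t_3+C/\eta$. Lemma 2 completes the proof. ∎

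### 4.4 Must the output weights differ?

In the model of Wang and Abernethy (2021), all output weights equal one. Fast escape also occurs there, and it needs no small parameter $\varepsilon$.

**Theorem 9.** *Let $K=2$, $a_1=a_2=1$, and let $k$ be odd. Suppose that $\bar y\sigma''(0)>0$ and $\sigma'(0)\ne0$. Put $r_s=\bar y-\sigma(sg)-\sigma(-sg)$, and suppose that $\mathbb Er_s^2$ has a smallest positive critical point $s_*$. Assume that $\mathbb E\sigma^{(k)}(sg)\ne0$ on $[0,s_*]$ and that*
$$\gamma:=-2\mathbb E[\sigma'(s_*g)\sigma'(-s_*g)]>\max\{0,\ \mathbb E[r_{s_*}\sigma''(s_*g)g^2]\}. \tag{9}$$
*For every small $\eta$ there is $A$ such that, for $\alpha\le d^{-A}$, with high probability $\max_jm(w_T^{(j)})\ge c$ at some $T\le\tilde C\log(1/\alpha)$.*

Section 6 verifies these hypotheses for $\sigma(z)=1-\cos z+\frac12\sin z$ and every link with mean one and odd $k$. It also verifies them for the activations $\sigma=\phi$ of Lemma 1(ii) and (iii), with small $\varepsilon$.

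*Proof.* Here $n=(1,-1)/\sqrt2$. The symmetry $F(s[1],s[2])=F(-s[2],-s[1])$ gives $s_t=\hat s_t(1,-1)$. For small $\eta$ the map $\hat s_t\mapsto\hat s_{t+1}$ is increasing, so $\hat s_t$ increases to $s_*$. After time $t_1$ this convergence is uniform in $\alpha$, since $\hat s_{t_1}\ge c$.

The vector $(1,1)$ is an eigenvector of $B(s_t)$, with eigenvalue $\gamma_t$, say. The matrix $B(s_*,-s_*)$ annihilates $(1,-1)$ and has off-diagonal entry $\gamma/2$, so $\gamma_t\to\gamma$. Since $k$ is odd, $h_t=\hat h_t(1,1)$ with
$$\hat h_{t+1}=(1+\eta\gamma_t)\hat h_t+\eta\chi(\hat s_t)\hat s_t^{k-1}.$$
The forcing has a constant sign and is bounded away from zero after $t_1$. Hence $|\hat h_{t_1+N}|\to\infty$ as $N\to\infty$, uniformly in $\alpha$.

Let $H=-\nabla^2L(s_*[e,-e])$, restricted to matrices with columns in $\operatorname{span}(e,w_*)$. By (5), its eigenvalues along $w_*$ are $\gamma$ and $0$. Those along $e$ are at most $\mathbb E[r_{s_*}\sigma''(s_*g)g^2]$, because the Gauss–Newton part of $\nabla^2F$ is positive semidefinite. By (9), $\gamma$ is the simple largest eigenvalue, with eigenvector $Y=\pm[w_*,w_*]/\sqrt2$.

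For a large fixed $N$, Lemma 4(a) places $D_{t_1+N}$ in the cone of Lemma 6 with $C_0=1$, for the appropriate sign of $Y$. From then on, (7) has the form in that lemma with
$$\|E\|\le C\big(s_*-\hat s_t+|\theta|+\|D_t\|+|\hat h_{t_1+N}|^{-1}\big)\|D_t\|.$$
So $\langle D_t,Y\rangle$ reaches a positive constant within $\tilde C\log d$ steps. Since $\langle e_\theta s_t^\top,Y\rangle=0$ and the neurons are bounded, Lemma 4(b) gives the claim. ∎

### 4.5 Could tuning or restarts do the same?

No bounded schedule that decreases the loss lets one neuron match these times, by Theorem 3. When $\phi=\sigma$ and $a_1=1$, a constant step size above $2/\lambda_{\max}(\nabla^2L(w_*))$ makes the solution unstable, and this threshold does not depend on $d$. Independent restarts do not help either, because Theorem 3 holds simultaneously for polynomially many initializations.

The gain is in iterations, and we claim no gain in samples. One neuron could also leave the plateau quickly if its step size were temporarily raised by a power of $d$. The extra neurons provide this amplification with a constant step size.

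Exact gradients are not needed. Over $O(\log d)$ steps, gradient errors are amplified by at most a power of $d$. By Chebyshev's inequality, fresh mini-batches of sufficiently large polynomial size keep the iterates within $o(1)$ of those analyzed above for that many steps.

## 5. Conclusion

A single redundant neuron can reduce the training time of gradient descent from an arbitrarily large power of $d$ to $O(\log d)$. The redundant neuron creates an instability, and the teacher only has to select its direction. Our results assume fixed output weights, a polynomially small initialization and suitable activations. Convergence to zero error with equal output weights remains open, as do teachers with several neurons.

## 6. Proof of Lemma 1 and the examples for Theorem 9

Write $q=s^2$, $u=p^2$ and $J=\mathbb E(\sigma_0(pz)-\sigma_0(z))^2$. In (ii) and (iii) we have $\bar y=\mu(1)$, so
$$2\ell=J-4(\bar y-\mu(p))\mu(s)+4\mathbb E\sigma_0(sg)^2. \tag{10}$$
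In those two cases (C2) follows from $s_*<1$, because
$$\mathbb E\,\mathrm{He}_k'(sg)=\mathrm{He}_k'(0)(1-q)^{(k-1)/2},\qquad\mathbb E\sigma^{(k)}(sg)=\varepsilon k!.$$
There it also suffices to check (9) at $\varepsilon=0$, where $\gamma=2\mathbb E\sigma_0'(s_*g)^2$.

**(i)** Here $r_s=2\cos(sg)-1$ and $\partial_qF_0=e^{-q/2}-2e^{-2q}$. The only root is $q_*=\frac23\log2$, and it is simple. On $[0,s_*]$ we have $\mathbb Er_s\ge2^{2/3}-1>0$, while
$$\mathbb E[r_{s_*}g^2]=2^{2/3}(1-q_*)-1<0.$$
Both expectations in (C2) are nonzero multiples of $e^{-q/2}$.

For (9), at $q=q_*$ we have
$$\gamma=1-e^{-2q}-\varepsilon^2(1+e^{-2q}),\qquad\mathbb E[r_s\sigma''(sg)g^2]=1-(1+2q)e^{-2q}.$$
For $\varepsilon\le\frac12$, the first exceeds $0.25$ and the second is below $0.24$.

**(ii)** Here $\sigma_0=3-\mathrm{He}_4$ and $\bar y=3$. We have
$$\mu=6q-3q^2,\qquad\mathbb E\sigma_0(sg)^2=108q^2-180q^3+105q^4.$$
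The function $\partial_qF_0=12(70q^3-90q^2+39q-3)$ has positive derivative and a root $q_*\in(0.095,0.1)$. On $[0,s_*]$ we have $\mathbb Er_s=3-12q+6q^2>0$. Also
$$\mathbb E[r_{s_*}g^2]=3-36q_*+30q_*^2\in(-0.3,0).$$
By (10),
$$2\partial_u\ell=-12(1-u)\big(35u^2-10u+3-2\mu(s)\big).$$
This is negative for $u<1$ and $s\le s_*$, since $35u^2-10u+3>2$ and $2\mu(s)<1.2$. On the line $p=1$ we have $\partial_q\ell=2q(216-540q+420q^2)>0$ for $q>0$. This proves (C1) and (C3).

Criticality gives $q_*\mathbb E[r_{s_*}g^4]=3\mathbb E[r_{s_*}g^2]$. So the right side of (9) is $-24\mathbb E[r_{s_*}g^2]<8$, while $\gamma=288q_*-576q_*^2+480q_*^3>21$.

**(iii)** Let $G(z)=e^{-R^2z^2/2}$. Let $P$ be the sum of its Hermite components of degrees $2,4,\dots,k-1$. The coefficients of $P$ are $O(1/R)$. Define
$$\sigma_0(z)=1-G(z)+P(z)-P(0).$$
We show that every sufficiently large $R$ works. In this proof, $o(1)$ refers to $R\to\infty$.

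The information exponent of $\sigma_0$ exceeds $k$, and $\sigma_0''(0)>0$. Expand
$$\mathbb EG(sg)=(1+R^2q)^{-1/2}=\sum_{i\ge0}c_i(1-q)^i,\qquad c_i>0.$$
The $i$th term comes from the Hermite component of degree $2i$. Hence
$$\mu(s)=\text{const}-\sum_{2i>k}c_i(1-q)^i, \tag{11}$$
and $\mu'>0$ on $(0,1)$.

*Condition (C1).* Put $Q=R^2q$, $X=(1+Q)^{-1/2}$ and $\psi(X)=(2-X^2)^{-3/2}$. We have $\bar y\to1$. On bounded intervals of $Q$, the relevant expectations converge, with their $Q$-derivatives, to those of the activation $1-e^{-z^2/2}$ at scale $\sqrt Q$:
$$\mu\to1-X,\qquad\partial_Q\mathbb E\sigma_0(sg)^2\to X^3(1-\psi(X)),\qquad\partial_QF_0\to X^3(1-2\psi(X)).$$
The last limit has a single simple root, at $X_*=(2-2^{2/3})^{1/2}\in(0.64,0.65)$. Moreover $\mathbb Er_s\to2X-1$ and $\mathbb E[r_sg^2]\to2X^3-1$. This proves (C1), with $s_*=O(1/R)$.

At this root, $\gamma/R^2$ tends to $QX^3$. The right side of (9), divided by $R^2$, tends to $QX^3\cdot3Q/((1+Q)(1+2Q))$, which is smaller. So (9) holds.

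*Condition (C3).* On the line $p=1$ we have $\partial_Q\ell=2\partial_Q\mathbb E\sigma_0(sg)^2$. This vanishes at $Q=0$, and its ratio to $Q$ converges uniformly to a positive function. So the only critical point on that line with $s\le s_*$ is $(0,1)$.

Suppose that $(s,p)$ is critical, with $s\le s_*$ and $0<p<1$. Put $X_p=(1+R^2u)^{-1/2}$, so that $\bar y-\mu(p)=X_p+o(1)$. If $s>0$, then $\partial_Q\ell=0$ gives $X_p=2(1-\psi(X))+o(1)$. Convexity of $\psi$ gives $2(1-\psi(X))\ge(1-X)/(1-X_*)$ on $[X_*,1]$. Therefore
$$2\mu(s)\le0.72X_p+o(1), \tag{12}$$
which also holds if $s=0$.

Let $\Lambda=R^2X_p^3(1-u)$. Since the term $i=1$ is absent from (11),
$$0\le\partial_u\mu(p)\le\tfrac12R^2\big(X_p^3-(1+R^2)^{-3/2}\big)\le\tfrac12R^2X_p^3(1-u^{3/2})\le\tfrac12(1+u)\Lambda.$$
For $J_0=\mathbb E(G(pz)-G(z))^2$,
$$-\partial_uJ_0=R^2\big[(1+2R^2u)^{-3/2}-(1+R^2+R^2u)^{-3/2}\big]\ge\frac{\psi(X_p)\Lambda}{1+u+R^{-2}}.$$
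We also have $\partial_u(J-J_0)=O(\Lambda/R)$, for the following reasons.

- The polynomial $P(pz)-P(z)$ has coefficients $O((1-u)/R)$, and its $u$-derivative has coefficients $O(1/R)$.
- The $u$-derivative of $G(z)-G(pz)$ is $\frac12R^2z^2G(pz)$, and $|G(z)-G(pz)|$ is at most $1-u$ times this derivative.
- We have $\mathbb E[|z|^iG(pz)]\le C_iX_p^3$ for $i\ge2$, and $R^2X_p^3\ge c/R$.

Combine these bounds with (10), (12) and $uX_p\le1/R$. This gives
$$\frac{2(1+u)}{\Lambda}\,\partial_u\ell\le-\psi(X_p)+0.72X_p+o(1).$$
On $[0,1]$ we have $\psi(X)\ge\max\{0.76X,\,2^{-3/2}\}$. So the right side is negative for large $R$, uniformly in $p$. This contradicts criticality. ∎

## 7. Proof of Lemma 2

Put $\Delta=w^{(2)}-w_*$, $\rho^2=\sum_{j\ne2}\|w^{(j)}\|^2$ and $z=\langle w_*,x\rangle$. Norms of functions are $L^2$ norms. Define
$$P=\sigma_0'(z)\langle\Delta,x\rangle,\qquad Q=\tfrac12\sigma''(0)\sum_{j\ne2}a_jg_j^2,\qquad S=\sigma'(0)\sum_{j\ne2}a_jg_j,$$
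and $\mathcal E=\|\Delta\|^2+\rho^4+\|S\|^2$. Taylor expansion gives
$$f_W-y=P+Q+S+R_1,\qquad\langle\nabla_Wf_W,\tfrac12\nabla V\rangle=P+Q+\tfrac12S+R_2,$$
where
$$\|R_i\|\le C(\varepsilon\|\Delta\|+\|\Delta\|^2+\rho^3)\le C(\varepsilon+\sqrt V)\sqrt{\mathcal E}.$$

Split $\Delta$ into its parts parallel and perpendicular to $w_*$. The corresponding parts of $P$ are orthogonal in every Hermite degree. Each has a component of degree at least three whose norm is a fixed positive multiple of the length of that part of $\Delta$, since $\sigma_0$ is not a polynomial of degree at most two. As $Q$ is quadratic, $\|P+Q\|\ge c\|\Delta\|$. Together with $\|P\|\le C\|\Delta\|$ and $\|Q\|\ge\mathbb EQ\ge c\rho^2$, this gives
$$\|P+Q\|\ge c(\|\Delta\|+\rho^2).$$

The function $P+Q$ is even in $x$ and $S$ is odd, so they are orthogonal. For small $V_0$ and $\varepsilon$ we conclude that, on $\{V\le V_0\}$,
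$$\langle\nabla L,\nabla V\rangle\ge c\mathcal E,\qquad\|\nabla L\|^2\le CL\le C\mathcal E.$$
Thus $V_{t+1}\le V_t-c\eta\mathcal E_t$ for small $\eta$, and the region is invariant.

Since $\mathcal E\ge cV^2$, we get $V_{T+t}\le C/(\eta t)$. The loss is nonincreasing for small $\eta$, so
$$c\eta t\,L(W_{T+2t})\le V_{T+t}.$$
This proves the first claim. If $K=2$, then $\|S\|^2\ge c\varepsilon^2\rho^2$, so $\mathcal E\ge c\varepsilon^2V$. Since $L\le CV$, the second claim follows. ∎

## 8. Proof of Theorem 3

Constants here may depend on $\bar\eta$. By Stein's identity, $-\nabla L(w)=B_ww+b_ww_*$ for scalars $B_w$ and
$$b_w=a_1\mathbb E[\phi'(\langle w_*,x\rangle)\sigma'(\langle w,x\rangle)].$$
The origin is a nondegenerate local maximum. So there is $\rho>0$ such that $B_w>0$ and $L(w)\le L(0)-c\|w\|^2$ whenever $\|w\|\le\rho$. In this ball, the expansion behind (4) gives $|b_w|\le C\|w\|m(w)^{k-1}$.

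Either $\sigma'$ is bounded or the sublevel sets of $L$ are bounded. In both cases $\mathbb E\sigma'(\langle w,x\rangle)^2\le C$ along the run. Since $\phi'$ has no Hermite component of degree below $k-1$, we get $|b_w|\le Cm(w)^{k-1}$ along the run.

With probability $1-d^{-\omega(1)}$ we have $\|w_0\|\le\rho$ and $m(w_0)\le\log d/\sqrt d$. Write
$$w_{t+1}=v_t+\eta_tb_{w_t}w_*,\qquad v_t=(1+\eta_tB_{w_t})w_t,$$
and suppose that $m(w_t)$ is small.

- If $\|w_t\|\le\rho$, then $\|v_t\|\ge\|w_t\|$.
- If $\|w_t\|>\rho$, an earlier iterate had norm in $[\rho/C,\rho]$. Monotonicity gives $L(w_{t+1})\le L(0)-c$. Hence $\|w_{t+1}\|\ge c$ and $\|v_t\|\ge c/2$.

In both cases $\eta_t|b_{w_t}|\le C\|v_t\|m(w_t)^{k-1}$. Therefore
$$m(w_{t+1})\le m(w_t)+Cm(w_t)^{k-1},$$
and the bound on $m(w_t)$ follows by induction. Finally, the Hermite expansion shows that any function of $\langle w,x\rangle$ has squared error at least $(1-m(w)^{2k})\operatorname{Var}y$. ∎

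## 9. Proofs of Lemma 4 and Lemma 5

*Proof of Lemma 4.* Put $\Gamma=1+\eta\lambda$. The other eigenvalues of $I+\eta B(0)$ lie in $(0,\Gamma_1]$ for some $\Gamma_1\in(1,\Gamma)$. Let $t_1$ be the last time with $\beta\Gamma^t\le c_1$, where $c_1$ is a small constant.

The GD maps of $L$ and $L_0$ both fix the origin. Near it, their Jacobians are right multiplication by $I+\eta B(0)$, up to an error $O(\eta\|W\|)$. Since $\eta\sum_{t\le t_1}\beta\Gamma^t\le Cc_1$, induction gives, for $t\le t_1$,
$$\|W_t\|,\ \|\bar W_t\|,\ \|s_t\|\le C\beta\Gamma^t,\qquad\langle s_t,n\rangle\ge\tfrac12\beta\Gamma^t.$$
For the same reason, the product of the maps $I-\eta\bar H_\tau$ from time $t'$ to time $t$ has norm at most $C\Gamma^{t-t'}$. So does the product of the matrices $I+\eta B(s_\tau)$. The upper bounds persist until $t_1+N$, with constants depending on $N$.

(a) By (4),
$$\nabla U(e_\theta s_t^\top)=\theta^{k-1}w_*b(s_t)^\top+O\big(|\theta|^k(\beta\Gamma^t)^2\big),\qquad\|b(s_t)\|\le C(\beta\Gamma^t)^2.$$
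Summing (6) and (7) gives $\|h_t\|\le C(\beta\Gamma^t)^2$ and $\|D_t\|\le C|\theta|^{k-1}$. Hence $\bar H_t=\nabla^2L(es_t^\top)+O(|\theta|)$. By (5), the remainder $R_t=D_t-\theta^{k-1}w_*h_t^\top$ satisfies $R_0=0$ and
$$R_{t+1}=(I-\eta\bar H_t)R_t+O\big(\eta|\theta|^k(\beta\Gamma^t)^2\big).$$
Summing once more gives $R_{t_1+N}=O(|\theta|^k)$.

(b) The error $E_t=W_t-\bar W_t$ satisfies $E_0n=0$. Put $\zeta_t=\|E_t\|/(\beta\Gamma^t)$. Variation of constants gives, for $t\le t_1$,
$$\zeta_t\le C(\Gamma_1/\Gamma)^t+C\eta\sum_{\tau<t}\beta\Gamma^\tau\zeta_\tau.$$
By Grönwall's inequality, $\|E_{t_1}\|\le\tilde C\beta\Gamma_1^{t_1}\le\tilde C\alpha^{\tilde c}$. In a fixed ball, the next $M\log d$ steps multiply this error by at most $d^{CM}$. It suffices to take $\tilde cA>CM$. ∎

*Proof of Lemma 5.* We drop the time index, use subscripts for coordinates, and mark the next iterate by $+$. The index $j$ ranges over $2,\dots,K$.

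*The collinear orbit.* Put $\kappa_j=-s_j/s_1$, and for scalar $s$ define
$$\nu(s)=-F_0'(s)/s,\qquad\lambda_\parallel(s)=\sigma_0''(0)\mathbb E[r_sg^2],\qquad\omega(s)=2\sigma_1'(0)\mathbb E\sigma_1'(sg).$$
By (C2), $\omega\ge c$ on an interval $[0,\bar s]$ with $\bar s>s_*$. By parity,
$$F(s)=\tfrac12\mathbb E\Big(\bar y-\sum_ia_i\sigma_0(s_ig)\Big)^2+\tfrac12\varepsilon^2\mathbb E\Big(\sum_ia_i\sigma_1(s_ig)\Big)^2,$$
and the first term is even in each coordinate. Recall that $s^+=s-\eta\nabla F(s)$. While $0<s_1\le\bar s$ and $|\kappa_j|\le\varepsilon$, we therefore have
$$\begin{aligned}s_1^+&=s_1\big(1+\eta\nu(s_1)+O(\eta\varepsilon^2)\big),\\ s_j^+&=s_j\big(1+\eta a_j\lambda_\parallel(s_1)+O(\eta\varepsilon^2)\big)-\eta\varepsilon^2a_js_1\big(\omega(s_1)+O(\varepsilon)\big).\end{aligned}$$
Here $\nu>0$ on $[0,s_*)$ and $\nu'(s_*)<0$. So $s_1$ increases into an $O(\varepsilon^2)$-neighborhood of $s_*$ and stays there. It spends at most $C/\eta$ steps outside fixed neighborhoods of $0$ and $s_*$.

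Dividing the two equations gives
$$\kappa_j^+=\rho_j\kappa_j+\eta\varepsilon^2\omega_j,\qquad c\le\omega_j\le C,\qquad|\rho_j-1|\le C\eta.$$
In small fixed neighborhoods of $0$ and $s_*$ we have $\rho_j\le1-c\eta$, because
$$a_j\lambda_\parallel(0)<2\lambda_\parallel(0)=\nu(0),\qquad\lambda_\parallel(s_*)<0=\nu(s_*).$$
The eigenvector equation
$$(\lambda-a_j\bar y\sigma_0''(0))\,n_j=-\varepsilon^2\sigma_1'(0)^2a_j\langle a,n\rangle$$
shows that $c\varepsilon^2\le\kappa_j\le C\varepsilon^2$ at time zero. The recursion preserves bounds of this form:
$$c\varepsilon^2\le\kappa_j\le C\varepsilon^2\qquad\text{at all times}. \tag{13}$$
For small $\varepsilon$ this closes the induction. Since $s_1\ge c$ from time $t_1$ on, it also proves the claim about $s_t$.

*The response.* Replacing $(h,b)$ by $(\varsigma h,\varsigma b)$, we may assume $\chi>0$. By (C2) and parity, the ratios of values of $\chi$ on $[0,\bar s]$ are bounded independently of $\varepsilon$, after shrinking $\bar s$ if needed. Put
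$$\zeta=h-(h_1/s_1)s,\qquad\text{so that}\qquad\zeta_1=0,\quad\zeta_j=h_j+\kappa_jh_1.$$
With $\mathsf A=I+\eta B(s)$, equation (6) gives
$$\zeta_j^+=(\mathsf A\zeta)_j+\kappa_j^+(\mathsf A\zeta)_1+\eta v_j,\qquad\frac{h_1^+}{s_1^+}=\frac{h_1}{s_1}+\frac{(\mathsf A\zeta)_1+\eta b_1}{s_1^+}, \tag{14}$$
where $v_j=b_j+\kappa_j^+b_1$. By (13) and $k\ge3$ we have $|b_j|\le C\varepsilon^4b_1$. Hence
$$c\varepsilon^2b_1\le v_j\le C\varepsilon^2b_1.$$
In particular $0<v_j\le C_1v_2$ for a constant $C_1\ge1$.

Let $\lambda_\perp=\sigma_0''(0)\mathbb Er_{s_1}$, which is at least $c$ by (C1). By (3),
$$B(s)=\operatorname{diag}\big(\nu(s_1),a_2\lambda_\perp,\dots,a_K\lambda_\perp\big)+O(\varepsilon).$$
So the first equation in (14) reads
$$\zeta_j^+=(1+\eta a_j\lambda_\perp)\zeta_j+O(\eta\varepsilon\|\zeta\|)+\eta v_j.$$
Since $a_j<a_2$ for $j\ge3$, the cone $\max_j|\zeta_j|\le C_1\zeta_2$ is invariant for small $\varepsilon$. It contains the initial value $0$, and inside it
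$$\zeta_2^+\ge(1+c\eta)\zeta_2+\eta v_2.$$
As $v_2\ge\tilde c$ at time $t_1$, we obtain $\zeta_2\ge\tilde c(1+c\eta)^N$ at time $t_1+N$, for $N\ge1$.

Finally, sum the second equation in (14) from time $t_1$. We use $s_1\ge c$, $|(\mathsf A\zeta)_1|\le C\eta\varepsilon\zeta_2$, and the geometric growth of $\zeta_2$. At time $t_1+N$ this gives
$$|h_1|\le C(1+N)+C\varepsilon\zeta_2.$$
For small $\varepsilon$ and large $N$, the right side is at most $\zeta_2$. Then $h_2\ge\zeta_2/2$ and $\|h\|\le C\zeta_2$. Increasing $N$ until $\zeta_2\ge2M$ completes the proof. ∎
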